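\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[numbers]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{result}{Result}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\ha}{\hat a}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\title{Universality in total variation for the\\ high-dimensional Support Vector Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exact asymptotic theory of the Support Vector Machine (SVM) is derived for Gaussian features, and existing universality theorems extend it one low-dimensional summary at a time. We show that the entire fit is universal. We study the soft-margin SVM with $n$ data points and $p$ independent features, where $p/n\to\delta$ and the features have a smooth, light-tailed density with zero skewness. We prove that (1) the joint law of all $p$ coefficients, all $n$ margins and all $n$ dual weights is within total variation distance $n^{-1/2+o(1)}$ of its law under Gaussian features, whatever the fourth moment, (2) up to the same error, the noise in the coefficient vector points in a uniformly random direction, and (3) the equation for the number of points on the margin boundary holds up to a Gaussian error with an observable variance. The results are stated first for random labels, and then for labels that depend on $a_0^Tx$ through an arbitrary link. In the latter model the exponent $1/2$ is optimal and the skewness condition cannot be dropped. The total variation bound also holds for ridge logistic regression.
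\end{abstract}

\section{Introduction}
The Support Vector Machine (SVM) \citep{cortes} can be analyzed exactly when the number of features is proportional to the sample size. For Gaussian features, Liu \citep{liu} used a heuristic leave-one-out argument to predict the distribution of the coefficients, the distribution of the margins, and the fraction of points that lie exactly on the margin boundary. A footnote there anticipates that the predictions survive for other i.i.d.\ features. We prove that, for smooth unskewed features, the distribution of the whole fit survives. An observer who is shown every coefficient, every margin and every dual weight cannot tell, asymptotically, whether the features were Gaussian.

Gaussian limits of this kind have been established for logistic regression \citep{sur} and, through the convex Gaussian min-max theorem \citep{toh}, for the SVM and related classifiers \citep{aubin,kammoun,taheri}. There is also an extensive literature on their universality \citep{korada,elkaroui,hulu,ms,hanshen,mrss,han} and on where it breaks down \citep{wen,yaakoubi}. These works allow more general features than we do, including discrete or dependent ones. Their conclusions concern the optimal value, the test error, empirical averages, or smooth functions of a few coordinates. Such conclusions do not determine the law of an integer like the number of support vectors, or of a procedure that uses all coefficients at once. A total variation bound treats all measurable statistics on all scales. We know of no earlier bound of this type for a regularized classifier with $p$ proportional to $n$.

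\subsection{Problem formulation}
The data are i.i.d.\ pairs $(x_i,y_i)\in\R^p\times\{+1,-1\}$, $i=1,\dots,n$. The coordinates of $x_i$ are independent with density $f$. We call $f$ \emph{admissible} if
\begin{itemize}
\item its first three moments are $0,1,0$;
\item it is positive and smooth, and every derivative of $\log f$ is bounded by a polynomial;
\item $\limsup_{|x|\to\infty}\operatorname{sign}(x)(\log f)'(x)<0$.
\end{itemize}
After standardization, examples are the logistic density, the density proportional to $e^{-x^4}$, and symmetric finite Gaussian mixtures. Another is a random sign plus independent Gaussian noise of any fixed positive variance. For fixed $\lambda>0$ the soft-margin SVM is
\[\ha=\arg\min_a\ \sum_{i=1}^n\Big(1-\frac{y_ix_i^Ta}{\sqrt p}\Big)_++\lambda\norm{a}^2.\]
Its margins are $m_i=y_ix_i^T\ha/\sqrt p$. Its dual weights $u_i\in[0,1]$ are defined by the optimality conditions
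\begin{equation}\label{eq:kkt}
2\lambda\ha=\frac1{\sqrt p}\sum_iu_iy_ix_i,\qquad u_i=1\text{ if }m_i<1,\qquad u_i=0\text{ if }m_i>1,
\end{equation}
and are almost surely unique. The number of points on the margin boundary is $n_b=\#\{i:m_i=1\}$. We let $p/n\to\delta\in(0,\infty)$ and ask:
\begin{itemize}
\item[1] How much does the joint law of $(\ha,m,u)$ depend on $f$?
\item[2] Is $\ha$ spherically symmetric around the signal, although the features are not?
\item[3] Does the formula of \citep{liu} for $n_b$ hold, and what is the law of its error?
\end{itemize}
Section~\ref{sec:null} answers these questions for random labels, and Section~\ref{sec:signal} for labels that carry a signal. Section~\ref{sec:sharp} treats sharpness and other losses. All proofs are in Appendix~\ref{app}.

\subsection{Notations}
We write $\phi$ for the standard normal density, $\cL_f$ for a law under feature density $f$, and $\tv$ for total variation distance. The matrix $X$ has rows $x_i^T$, and $X_E$ consists of the rows indexed by $E$. Norms are Euclidean or operator norms, $\circ$ is the entrywise product, and $\be_j$ is a standard basis vector. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

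\section{The SVM under the global null}\label{sec:null}
Here the labels are fair coin flips, independent of the features, and $f$ is admissible.

\begin{result}\label{res:null}
For every $\varepsilon>0$ and all large $n$,
\[\tv\big(\cL_f(y,\ha,m,u),\ \cL_\phi(y,\ha,m,u)\big)\le n^{-1/2+\varepsilon}.\]
\end{result}

\begin{result}\label{res:nullclt}
As $n\to\infty$,
\[\frac{n_b-\big(1-2\lambda\norm{\ha}/\norm{u}\big)p}{\sqrt{(p^2-n_b^2)/(2p)}}\ \overset{d}{\longrightarrow}\ N(0,1).\]
\end{result}

\noindent By Result~\ref{res:null}, a non-Gaussian data set can be coupled to a Gaussian one so that, with probability tending to one, the two SVMs have \emph{identical} coefficients, margins and support vectors. The data sets themselves are easy to tell apart: their total variation distance tends to one whenever $f\ne\phi$. Since the Gaussian model is rotation invariant, we obtain the following.

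\begin{corollary}\label{cor:null}
The law of $\ha/\norm{\ha}$ is within total variation distance $n^{-1/2+o(1)}$ of the uniform law on the unit sphere of $\R^p$.
\end{corollary}

\noindent The proof of Result~\ref{res:null} rests on two observations.

\paragraph{Moving the data without moving the fit} The optimality conditions involve $X$ only through $X\ha$ and $X^T(y\circ u)$. The matrices that produce a given fit therefore form an affine space, of codimension $O(n)$ among $np$ entries. A unit change of one entry can be offset inside this space by a correction of Frobenius norm about $n^{-1/2}$. It follows that each derivative of the law of the fit with respect to one entry gains a factor $n^{-1/2}$ in total variation. The hinge causes no trouble, because the set of support vectors is constant on the affine space.

Disintegration over such affine spaces, with its Jacobian, was used for Gaussian designs by Bellec \citep{bellecalo}. It is closely related to the Kac--Rice computations of \citep{maillard,asgari}. Integration by parts is a classical route to total variation bounds in fixed dimension \citep{bally}.

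\paragraph{Why the fourth moment drops out} There are of order $n^2$ entries, so fourth derivatives contribute at order one. On its own, the first observation would give a four moment theorem in the spirit of \citep{taovu}. To go further we interpolate between $\phi$ and $f$, and track the probability $P(t)$ that the fit lies in a set typical for Gaussian data. We show that, up to an error $n^{-1+o(1)}$, the second derivative $P''(t)$ dominates the squared speed at which the law moves on that set. Now $P$ starts near $1$, with slope near $0$, and cannot exceed $1$. Hence the law barely moves. In particular, no previous universality theorem is needed.

\section{The SVM with signaled data}\label{sec:signal}
Now let $\Prob(y=1\mid x)=\ell(a_0^Tx/\sqrt p)$ for a measurable $\ell:\R\to[0,1]$. We assume that $\norm{a_0}^2=p$ and $\norm{a_0}_\infty\le C\log n$. A uniformly random direction satisfies this with probability tending to one. Put $V_i=y_ia_0^Tx_i/\sqrt p$. We include these oracle margins in the output:
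\[S=\big(y,(V_i)_{i\le n},\ha,m,u\big).\]

\begin{result}\label{res:main}
Let $f$ be admissible. For every $\varepsilon>0$ and all large $n$, uniformly in $\ell$ and $a_0$,
\[\tv\big(\cL_f(S),\cL_\phi(S)\big)\le n^{-1/2+\varepsilon}.\]
\end{result}

\noindent Decompose $\ha=\hat\alpha a_0+\hat\sigma\sqrt p\,b$, where $\hat\sigma\ge0$ and $b$ is a unit vector orthogonal to $a_0$. Let $T=(y,(V_i)_{i\le n},m,u)$. By \eqref{eq:kkt}, $T$ determines $\hat\alpha$ and $\hat\sigma$. For Gaussian features, rotations that fix $a_0$ preserve $T$ and rotate $b$, as in \citep{zhao}. This gives the next statement.

\begin{corollary}\label{cor:signal}
The law of $(b,T)$ is within total variation distance $n^{-1/2+o(1)}$ of the product of the uniform law on the unit sphere of $a_0^\perp$ and the law of $T$.
\end{corollary}

\noindent To describe $n_b$, let $V$ have the law of $V_1$ under Gaussian features, and let $Z\sim N(0,1)$ be independent of $V$. Put $H=\alpha V+\sigma Z$ and $u_\gamma(h)=\min\{1,(1-h)_+/\gamma\}$. Consider the following equations in $\alpha\in\R$ and $\sigma,\gamma>0$:
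\begin{equation}\label{eq:system}
(1-2\lambda\gamma)\delta=\Prob(1-\gamma\le H\le1),\qquad
\frac{\sigma^2\delta}{\gamma^2}=\E u_\gamma(H)^2,\qquad
2\lambda\delta\alpha=\E\,Vu_\gamma(H).
\end{equation}
The first two are those of \citep{liu}. The third is the stationarity condition for the minimization over $\alpha$ there. The second equation suggests the empirical quantity $\hat\gamma=\hat\sigma\sqrt p/\norm u$.

\begin{result}\label{res:clt}
The system \eqref{eq:system} has a unique solution $(\alpha_*,\sigma_*,\gamma_*)$. For admissible $f$, in probability,
\[(\hat\alpha,\hat\sigma,\hat\gamma)\to(\alpha_*,\sigma_*,\gamma_*),\qquad n_b/n\to(1-2\lambda\gamma_*)\delta.\]
Moreover,
\[\frac{n_b-(1-2\lambda\hat\gamma)p}{\sqrt{(p^2-n_b^2)/(2p)}}\ \overset{d}{\longrightarrow}\ N(0,1).\]
\end{result}

\noindent The Gaussian limit of $(\hat\alpha,\hat\sigma)$ is known \citep{aubin,taheri}. Note that the centering in the last display is random: the limit describes the error in the equation that links $n_b$ to $\hat\gamma$.

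\paragraph{Inference from the support vectors} The sine of the angle between $\ha$ and the unknown $a_0$ equals $\hat\gamma\norm u/\norm{\ha}$. By Result~\ref{res:clt}, the interval with endpoints
\[\frac{\norm u}{2\lambda p\norm{\ha}}\left(p-n_b\pm z\sqrt{\frac{p^2-n_b^2}{2p}}\right)\]
covers it with probability tending to $\Prob(|Z|\le z)$. The interval is computed from one fit, without knowledge of $\ell$ or $f$. Its center is the hinge-loss analogue of the observable adjustments of \citep{bellecobs}. Similarly, Result~\ref{res:nullclt} gives an asymptotically exact test of the global null. Its statistic tends to $+\infty$ whenever $\alpha_*\ne0$.

\section{Sharpness and other losses}\label{sec:sharp}

\begin{result}\label{res:lower}
Let $a_0=(1,\dots,1)$. Let the features be i.i.d.\ with mean zero, variance one and finite fifth moment. For large $n$, the distance in Result~\ref{res:main} is at least $c$ if the third moment is nonzero, and at least $cn^{-1/2}$ if the fourth moment differs from $3$. It equals $1$ if the features are discrete.
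\end{result}

\begin{result}\label{res:smooth}
Result~\ref{res:main} and Corollary~\ref{cor:signal} remain true if the hinge is replaced by a convex $C^2$ loss $\rho\ge0$ with $-1\le\rho'<0$ and bounded $\rho''$, where now $u_i=-\rho'(m_i)$. This includes the logistic loss.
\end{result}

\noindent The lower bounds come from the $n$ independent scores $a_0^Tx_i$ alone. Thus, up to a factor $n^{o(1)}$, the whole fit is as close to its Gaussian counterpart as those scores are. We do not know whether the law of $n_b$ alone is universal in total variation for discrete features.

\begin{thebibliography}{99}\small
\bibitem{asgari} K. Asgari, A. Montanari and B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.
\bibitem{aubin} B. Aubin, F. Krzakala, Y. M. Lu and L. Zdeborov\'a. Generalization error in high-dimensional perceptrons: approaching Bayes error with convex optimization. \emph{NeurIPS}, 2020.
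\bibitem{bally} V. Bally and L. Caramellino. Asymptotic development for the CLT in total variation distance. \emph{Bernoulli}, 2016.
\bibitem{bellecobs} P. C. Bellec. Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.
\bibitem{bellecalo} P. C. Bellec. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference. arXiv:2501.02624.
\bibitem{cortes} C. Cortes and V. Vapnik. Support-vector networks. \emph{Machine Learning}, 1995.
\bibitem{elkaroui} N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. \emph{Probab. Theory Related Fields}, 2018.
\bibitem{han} Q. Han. Entrywise dynamics and universality of general first order methods. arXiv:2406.19061.
\bibitem{hanshen} Q. Han and Y. Shen. Universality of regularized regression estimators in high dimensions. \emph{Ann. Statist.}, 2023.
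\bibitem{hulu} H. Hu and Y. M. Lu. Universality laws for high-dimensional learning with random features. \emph{IEEE Trans. Inform. Theory}, 2023.
\bibitem{kammoun} A. Kammoun and M.-S. Alouini. On the precise error analysis of support vector machines. arXiv:2003.12972.
\bibitem{korada} S. B. Korada and A. Montanari. Applications of the Lindeberg principle in communications and statistical learning. \emph{IEEE Trans. Inform. Theory}, 2011.
\bibitem{liu} H. Liu. Exact high-dimensional asymptotics for Support Vector Machine. arXiv:1905.05125.
\bibitem{maillard} A. Maillard, G. Ben Arous and G. Biroli. Landscape complexity for the empirical risk of generalized linear models. \emph{MSML}, 2020.
\bibitem{mss} A. Marcus, D. Spielman and N. Srivastava. Interlacing families II. \emph{Ann. of Math.}, 2015.
\bibitem{mrss} A. Montanari, F. Ruan, B. Saeed and Y. Sohn. Universality of max-margin classifiers. arXiv:2310.00176.
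\bibitem{ms} A. Montanari and B. Saeed. Universality of empirical risk minimization. \emph{COLT}, 2022.
\bibitem{rv} M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.}, 2015.
\bibitem{sur} P. Sur and E. J. Cand\`es. A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{PNAS}, 2019.
\bibitem{taheri} H. Taheri, R. Pedarsani and C. Thrampoulidis. Fundamental limits of ridge-regularized empirical risk minimization in high dimensions. \emph{AISTATS}, 2021.
\bibitem{taovu} T. Tao and V. Vu. Random matrices: universality of local eigenvalue statistics. \emph{Acta Math.}, 2011.
\bibitem{toh} C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.
\bibitem{wen} G. G. Wen, H. Hu, Y. M. Lu, Z. Fan and T. Misiakiewicz. When does Gaussian equivalence fail and how to fix it. arXiv:2512.03325.
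\bibitem{yaakoubi} C. Yaakoubi, C. Louart, M. Tiomoko and Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.
\bibitem{zhao} Q. Zhao, P. Sur and E. J. Cand\`es. The asymptotic distribution of the MLE in high-dimensional logistic models: arbitrary covariance. \emph{Bernoulli}, 2022.
\end{thebibliography}

\appendix
\section{Proofs of the results in Sections~\ref{sec:null}--\ref{sec:sharp}}\label{app}
We work in the model of Section~\ref{sec:signal}. The global null is the case $\ell\equiv1/2$, $a_0=(1,\dots,1)$. Set
\[\theta=a_0/\sqrt p,\qquad w=\ha/\sqrt p,\qquad \mu=2\lambda p,\qquad E=\{i:m_i=1\},\qquad k=|E|.\]
In matrix formulas $V$ denotes the vector $(V_i)$. The vector $w=\hat\alpha\theta+\hat\sigma b$ minimizes $\sum_i(1-y_ix_i^Tw)_++\mu\norm w^2/2$, so $\norm w^2\le2n/\mu\le C$. By \eqref{eq:kkt}, $u\ne0$.

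\subsection{The data given the output}
For an output $S$ define
\[\cF_S=\{X:\ X\theta=y\circ V,\ Xw=y\circ m,\ X^T(y\circ u)=\mu w\},\qquad D_S(X)=\det(X_EX_E^T),\]
with $D_S=1$ if $E$ is empty. Integrals over the affine space $\cF_S$ use its Euclidean volume.

\begin{lemma}\label{lem:fiber}
Fix $y$. For almost every $X$ we have $k\le p$ and $D_S(X)>0$, the vector $u$ is unique, and $0<u_i<1$ on $E$. There is a measure $\nu_y$ such that, for nonnegative or integrable $\Psi$,
\[\int\one_{\{\hat\sigma>0\}}\Psi(X)\,dX=\int\nu_y(dS)\int_{\cF_S}\Psi(X)D_S(X)\,dX.\]
For $\nu_y$-almost every $S$, almost every $X\in\cF_S$ has $D_S(X)>0$ and output $S$.
\end{lemma}

\begin{proof}
Changing the signs of rows, we may assume $y=\one$. For almost every $X$, any $p$ or fewer rows are linearly independent and no $p+1$ rows lie on an affine hyperplane. Then $k\le p$ and $D_S>0$. With $A=\{i:m_i<1\}$,
\[u_E=(X_EX_E^T)^{-1}(\mu\one-X_EX_A^T\one).\]
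For fixed $E$ and $A$, each coordinate is a nonconstant rational function of $X$ (take $X_A=0$ and orthogonal rows in $X_E$). It therefore avoids $0$ and $1$ almost everywhere.

Fix $E$ and $A$, not both empty. The coordinates $s=(V,w,u_E,m_{E^c})$ of such outputs range over an open set $\mathcal O\subset\R^{2n+p}$, defined by the strict inequalities on $u_E$ and $m_{E^c}$ and by $w\notin\R\theta$. Let $\Omega$ be the set of $X$ with $\det(X_EX_E^T)>0$ and output in $\mathcal O$. The conditions \eqref{eq:kkt} are necessary and sufficient. So on $\Omega$, $s$ is the unique solution in $\mathcal O$ of
\[(V-X\theta,\ \mu w-X^Tu,\ m-Xw)=0.\]
Differentiating gives $B\dot s=L\dot X$, where $\dot u_{E^c}=0$, $\dot m_E=0$ and
\[B\dot s=(\dot V,\ \mu\dot w-X^T\dot u,\ \dot m-X\dot w),\qquad L\dot X=(\dot X\theta,\ \dot X^Tu,\ \dot Xw).\]
A Schur complement gives $|\det B|=\mu^{p-k}D_S(X)$. Hence $\Omega$ is open and $s(X)$ is smooth.

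The image of $s$ lies in $\mathcal M=\{s\in\mathcal O:\mathcal C(s)=0\}$, where
\[\mathcal C(s)=(\mu\theta^Tw-u^TV,\ \mu\norm w^2-u^Tm).\]
This is a submanifold of codimension two, since $\theta$ and $w$ are linearly independent. Define the surjection
\[N(z_1,z_2,z_3)=(\theta^Tz_2-u^Tz_1,\ w^Tz_2-u^Tz_3).\]
We have $NL=0$ and $\dim\ker L=(n-1)(p-2)$, so the range of $L$ is $\ker N$. The equations of $\cF_S$ give $NB=d\mathcal C(s)$. Thus $B$ maps the tangent space $\ker d\mathcal C$ onto $\ker N$, and $s:\Omega\to\mathcal M$ is a submersion.

Write $[\,\cdot\,]$ for the product of the nonzero singular values. Since $NB=d\mathcal C$, the restriction of $B$ to $\ker d\mathcal C$ has Jacobian $|\det B|\,[N]/[d\mathcal C]$. The coarea formula now gives the claim on $\Omega$, with
\begin{equation}\label{eq:nu}
\nu_y(dS)=\frac{\mu^{p-k}[N]}{[L][d\mathcal C]}\,d\mathrm{vol}_{\mathcal M}(s).
\end{equation}
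Indeed $L$, $N$ and $d\mathcal C$ depend only on $s$, and the preimage of $s$ is $\cF_S\cap\{D_S>0\}$. Discard those $S$ for which the polynomial $D_S$ vanishes identically on $\cF_S$, and sum over $E$ and $A$.
\end{proof}

\subsection{Typical outputs for Gaussian features}
In this subsection $f=\phi$. In an orthonormal basis starting with $\theta$, write $\operatorname{diag}(y)X=[V,G]$. The matrix $G$ is standard Gaussian and independent of $V$. The $V_i$ are i.i.d.\ with density at most $2\phi$, and $\mu\hat\sigma=\norm{G^Tu}$. Put $\chi=\mu\hat\sigma/\norm u$, which is a function of $T$.

\begin{lemma}\label{lem:dim}
Keep $n,\mu,\ell$ fixed and let the number of features be $d\ge3$. On $\{\hat\sigma>0\}$ the laws of $T$ have densities $\varrho_d$ with respect to a common measure. There are numbers $\epsilon_d=O(1/d)$ such that
\[\varrho_{d+1}\ge\frac{(1+\epsilon_d)\chi\sqrt d}{d+1-k}\,\varrho_d\quad\text{if }k\le d,\qquad
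\varrho_{d+1}\le\frac{(1+\epsilon_d)\chi\sqrt d}{d-1-k}\,\varrho_d\quad\text{if }k\le d-2.\]
\end{lemma}

\begin{proof}
We track the dependence on $d$ in Lemma~\ref{lem:fiber}, again with signs absorbed into the rows. Use a basis starting with $\theta,b$. On $\cF_S$ the first two columns are $V$ and $z=(m-\hat\alpha V)/\hat\sigma$. Each of the other $d-2$ columns ranges over $u^\perp$, whose Gaussian mass is $(2\pi)^{-1/2}$. Each also contributes a factor $\norm u$ to $[L]$. The rest of $[L]$, the factors $[N]$ and $[d\mathcal C]$, and the conditional probability of $y$ depend only on $T$. Integrating over $b$ in \eqref{eq:nu} gives $\omega_{d-2}\hat\sigma^{d-2}$, where $\omega_{d-2}$ is the area of the unit sphere in $\R^{d-1}$. So we may take
\[\varrho_d=\omega_{d-2}\Big(\frac{\chi}{\sqrt{2\pi}}\Big)^{d-2}\,\E\det\Big(K+\sum_{l=1}^{d-2}g_lg_l^T\Big).\]
Here $K=(VV^T+zz^T)_{EE}$, and the $g_l$ are independent $N(0,\Sigma)$ with $\Sigma=(I-uu^T/\norm u^2)_{EE}$.

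Write $\det(K+x\Sigma)=\sum_rh_rx^r$. By Cauchy--Binet, $h_r\ge0$, and $h_r=0$ unless $k-2\le r\le k$. Adding one $g_lg_l^T$ and averaging applies $1+\partial_x$ to this polynomial, by the rank-one update formula (as in \citep{mss}). The expected determinant is therefore
\[\sum_rh_r\,(d-2)(d-3)\cdots(d-1-r).\]
Replacing $d$ by $d+1$ multiplies a nonzero term by $(d-1)/(d-1-r)$. Finally, $\omega_{d-1}/\omega_{d-2}=\sqrt{2\pi/d}\,(1+O(1/d))$.
\end{proof}

\begin{lemma}\label{lem:good}
There is $c_0\in(0,1)$, depending only on the limits of $p/n$ and $\mu/n$, such that the set
\[\cG=\big\{S:\ \norm u^2\ge c_0n,\ \ \hat\sigma\ge c_0,\ \ \norm b_\infty\le n^{-1/2}\log n,\ \ k\le(1-c_0)p\big\}\]
has probability at least $1-n^{-4}$ under Gaussian features, for large $n$.
\end{lemma}

\begin{proof}
\emph{Dual norm.} Except with exponentially small probability, $\norm X\le C\sqrt n$. Then $\norm m\le\norm X^2\norm u/\mu\le C\norm u$. Every index has $u_i=1$ or $m_i\ge1$, so $n\le\norm u^2+\norm m^2\le C\norm u^2$.

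\emph{Noise level.} Fix a small $\eta>0$. As $\alpha$ varies there are at most $2n+1$ vectors $u^\alpha=(\one_{\{\alpha V_i<1\}})_i$, and they are independent of $G$. Also $\sup_\alpha\Prob(|\alpha V_1-1|\le\eta)\le C\eta$, because the density is at most $2\phi$. By a chi-square tail bound and the Dvoretzky--Kiefer--Wolfowitz inequality, except with exponentially small probability, every $\alpha$ satisfies
\[\norm{G^Tu^\alpha}\ge\tfrac12\sqrt p\,\norm{u^\alpha},\qquad\#\{i:|\alpha V_i-1|\le\eta\}\le C\eta n.\]
Suppose $\hat\sigma\le\eta^2$. Then $\norm{m-\hat\alpha V}\le C\eta^2\sqrt n$, so $|m_i-\hat\alpha V_i|\le\eta$ for all but $C\eta^2n$ indices. Hence $u$ and $u^{\hat\alpha}$ differ in at most $C\eta n$ coordinates, and
\[\mu\eta^2\ge\norm{G^Tu}\ge\tfrac12\sqrt p\,\norm u-C\sqrt\eta\,n.\]
This is false for a small constant $\eta$, which we now fix.

\emph{Delocalization.} The vector $b$ is uniform on the unit sphere of $\theta^\perp$. The bound on $\norm b_\infty$ fails with probability at most $2pe^{-c\log^2n}$.

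\emph{Margin points.} If $\hat\sigma\ge\eta^2$ and $d\ge p$, then $\chi\sqrt d\ge cp$, since $\norm u\le\sqrt n$. Choose $c_0\le c/5$. On $\{\hat\sigma\ge\eta^2,\ (1-c_0)p<k\le p\}$, Lemma~\ref{lem:dim} gives $\varrho_{d+1}\ge2\varrho_d$ for $p\le d\le(1+c_0)p$. Each $\varrho_d$ has integral at most one. So this event has probability at most $2^{-\lfloor c_0p\rfloor}$ in dimension $p$.
\end{proof}

\subsection{Derivatives of the law of the output}
Let $f_t=(1-t)\phi+tf$. Its Stein kernel is $\tau_t(x)=f_t(x)^{-1}\int_x^\infty zf_t(z)\,dz>0$, and
\begin{equation}\label{eq:stein}
\tau_t'+\tau_t(\log f_t)'=-x.
\end{equation}
Uniformly in $t\in[0,1]$, the density $f_t$ is bounded and has exponential tails. The functions $\tau_t$, $\tau_t'$, $1/\tau_t$ and each derivative of $\log f_t$ are bounded by polynomials. For the derivatives, note that $f_t^{(r)}/f_t$ is a pointwise convex combination of $f^{(r)}/f$ and $\phi^{(r)}/\phi$. The upper bound on $\tau_t$ follows from $f_t(z)\le f_t(x)e^{-c(z-x)}$ for large $z\ge x$. The lower bound follows by integrating over an interval of inverse polynomial length. The left tail is handled in the same way, since $f_t$ has mean zero.

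We index matrix entries by $e=(i,j)$. For $\bt\in[0,1]^{n\times p}$, let $F_\bt(X)=\prod_ef_{t_e}(X_e)$. Let $\E_\bt$ refer to features with this density and labels drawn from $\ell$. The conditional probability of $y$ given $X$ is a function $\pi(S)$ of the output. So, by Lemma~\ref{lem:fiber},
\begin{equation}\label{eq:dis}
\E_\bt[\one_\cG Y]=\sum_y\int_\cG\pi(S)\,\nu_y(dS)\int_{\cF_S}Y\,F_\bt D_S\,dX,
\end{equation}
where $\one_\cG$ is the indicator of $S\in\cG$.

For a deterministic $A$, write $Y\prec A$ if, for every $q\ge1$ and $\varepsilon>0$,
\[(\E_\bt\one_\cG|Y|^q)^{1/q}\le n^\varepsilon A\]
for all large $n$, uniformly in $\bt$ and in the indices of $Y$. Such bounds can be multiplied, and they can be summed or maximized over polynomially many indices. Define
\[v=\frac{y\circ u}{\norm u},\qquad\Pi=\theta\theta^T+bb^T,\qquad\Delta(M)=(I-vv^T)M(I-\Pi),\qquad R(M)=M-\Delta(M).\]
These depend on the data only through $S$, and $\Delta(M)$ is parallel to $\cF_S$. By the definition of $\cG$, we have $v_i,\theta_j,b_j,w_j\prec n^{-1/2}$. Put $\Delta^e=\Delta(\be_i\be_j^T)$ and $R^e=R(\be_i\be_j^T)$. The entry of $R^e$ at $g=(i',j')$ is
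\[R^e_g=v_iv_{i'}\one_{\{j=j'\}}+\one_{\{i=i'\}}\Pi_{jj'}-v_iv_{i'}\Pi_{jj'}.\]
Consequently
\begin{equation}\label{eq:R}
R^e_g=R^g_e\prec n^{-1},\qquad\sum_g|R^e_g|\prec1.
\end{equation}
Finally, define the score matrix $\Gamma$ and a block matrix $\bB$ by
\[\Gamma_e=(\log f_{t_e})'(X_e),\qquad\bB=\begin{pmatrix}0&X_E\\X_E^T&\sqrt n\,I_p\end{pmatrix},\qquad|\det\bB|=n^{(p-k)/2}D_S(X).\]
Both $X$ and $\Gamma$ have independent centered entries with bounded moments of all orders. Symmetrization and the noncommutative Khintchine inequality give $\E_\bt\norm X^q+\E_\bt\norm\Gamma^q\le n^{q/2+\varepsilon}$ for large $n$.

\begin{lemma}\label{lem:apriori}
We have (a) $\norm{\bB^{-1}}\prec n^{-1/2}$, (b) $(\Gamma\Pi)_{ij}\prec n^{-1/2}$, and (c) $(\Gamma^Tv)_j\prec1$.
\end{lemma}

\begin{proof}
(a) Let $s_*$ be the minimum of $\norm{X^Tz}/\sqrt p$ over unit vectors $z$ with at most $(1-c_0)p$ nonzero coordinates. We use the following fact \citep[Theorem 1.2]{rv}: if independent variables have densities at most $K$, then a linear combination with unit coefficient vector has density at most $\sqrt2K$. For fixed $z$ it gives $\Prob(\norm{X^Tz}\le2\eta\sqrt p)\le(C\eta)^p$.

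For $\eta\in(0,1)$ put $\varkappa=\eta^{-c_0/2}$, and take an $(\eta/\varkappa)$-net for each support. For every $q$,
\begin{align*}
\Prob(s_*\le\eta)&\le2^n(3\varkappa/\eta)^{(1-c_0)p}(C\eta)^p+\Prob(\norm X>\varkappa\sqrt p)\\
&\le(C\eta^{c_0/2})^p+Cn^\varepsilon\eta^{c_0q/2}.
\end{align*}
Integrating gives $1/s_*\prec1$. On $\cG$, all singular values of $X_E$ are at least $s_*\sqrt p$. The singular value decomposition of $X_E$ then yields
\[\norm{\bB^{-1}}\le\frac{\sqrt n}{s_*^2p}+\frac1{s_*\sqrt p}+\frac1{\sqrt n}.\]

(b) Let $\Gamma_i^T$ be row $i$ of $\Gamma$, and let $w^{(i)}$ be the fit without point $i$. It is independent of $\Gamma_i$ and has bounded norm. Rosenthal's inequality gives $\Gamma_i^Tw^{(i)}\prec1$ and $\Gamma_i^T\theta\prec1$. By strong convexity, $\norm{w-w^{(i)}}\le\norm{x_i}/\mu\prec n^{-1/2}$, so $\Gamma_i^Tw\prec1$. Since $\hat\sigma\ge c_0$ on $\cG$, also $\Gamma_i^Tb\prec1$. Now use $(\Gamma\Pi)_{ij}=\theta_j\Gamma_i^T\theta+b_j\Gamma_i^Tb$.

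(c) Fix $j$. Put $Y=(\Gamma^Tv)_j$, $\tau_i=\tau_{t_{ij}}(X_{ij})$ and $\bar\tau=\sum_iv_i^2\tau_i$. Then $1/\bar\tau\le\max_i1/\tau_i\prec1$. On $\cF_S$ consider the tangent vector field
\[\Xi=\sum_iv_i\tau_i\Delta^{(i,j)}=h\,\be_j^T(I-\Pi),\qquad h_i=v_i(\tau_i-\bar\tau),\qquad\norm h\prec1.\]
With the divergence taken inside $\cF_S$,
\begin{align*}
\operatorname{div}\Xi&=\sum_iv_i\tau_i'(1-v_i^2)(1-\Pi_{jj}),\\
\partial_\Xi\log F_\bt&=\sum_iv_i\tau_i\Gamma_{ij}-\bar\tau Y-h^T\Gamma\Pi\be_j,\\
|\partial_\Xi\log D_S|&\le2\norm h\norm{\bB^{-1}}.
\end{align*}
Here $|h^T\Gamma\Pi\be_j|\le\norm h\norm\Gamma\norm{\Pi\be_j}\prec1$. By \eqref{eq:stein},
\[\sum_iv_i(\tau_i'+\tau_i\Gamma_{ij})=-(X^Tv)_j=-\mu w_j/\norm u\prec1.\]
Hence $\operatorname{div}\Xi+\partial_\Xi\log(F_\bt D_S)+\bar\tau Y\prec1$. Also
\[\partial_\Xi Y=(1-\Pi_{jj})\sum_iv_ih_i(\log f_{t_{ij}})''(X_{ij})\prec1.\]
For an integer $q\ge1$, the field $Y^{2q-1}F_\bt D_S\,\Xi$ and its derivatives decay exponentially on $\cF_S$. Its divergence therefore integrates to zero. By \eqref{eq:dis},
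\[\E_\bt[\one_\cG\bar\tau Y^{2q}]\le\E_\bt\big[\one_\cG Y'(|Y|^{2q-1}+Y^{2q-2})\big]\quad\text{for some }0\le Y'\prec1.\]
All terms are finite because $|Y|\le\norm\Gamma$. By Young's inequality, the right side is at most half the left side plus the expectation on $\cG$ of a polynomial in $Y'$ and $1/\bar\tau$. So the left side is at most $n^\varepsilon$. Since $1/\bar\tau\prec1$ and $q$ is arbitrary, $Y\prec1$.
\end{proof}

For fixed $X$ and $S$, define a function of an $n\times p$ matrix $M$ by
\[W(M)=\frac{F_\bt(X+R(M))\,D_S(X-\Delta(M))}{F_\bt(X)\,D_S(X)},\qquad\Lambda=\log W.\]
Derivatives $\partial_e$ of $W$ and $\Lambda$ are taken in $M_e$ and evaluated at $M=0$.

\begin{lemma}\label{lem:W}
For fixed integers $r,r'\ge0$,
\[\partial_e^r\partial_{e'}^{r'}W\prec n^{-(r+r')/2},\qquad
\sum_{e'}\big|\partial_e^r\partial_{e'}^{r'}W-\partial_e^rW\,\partial_{e'}^{r'}W\big|\prec n^{1-(r+r')/2}.\]
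\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:Lambda}
\partial_e^r\partial_{e'}^{r'}\Lambda\prec n^{-(r+r')/2}\quad(r+r'\ge1),\qquad
\sum_{e'}|\partial_e^r\partial_{e'}^{r'}\Lambda|\prec n^{1-(r+r')/2}\quad(r,r'\ge1).
\end{equation}

\emph{The density factor.} Its first logarithmic derivative is
\[\sum_g\Gamma_gR^e_g=v_i(\Gamma^Tv)_j+(\Gamma\Pi)_{ij}-v_i\,v^T\Gamma\Pi\be_j\prec n^{-1/2},\]
by Lemma~\ref{lem:apriori} and $\norm\Gamma\prec\sqrt n$. For $r+r'\ge2$ the logarithmic derivative is
\[\sum_g(\log f_{t_g})^{(r+r')}(X_g)\,(R^e_g)^r(R^{e'}_g)^{r'}.\]
By \eqref{eq:R}, this is $\prec n^{1-r-r'}$. If $r,r'\ge1$, the sum of its absolute values over $e'$ is $\prec n^{2-r-r'}$. Both bounds suffice for \eqref{eq:Lambda}.

\emph{The determinant factor.} In $\R^k\times\R^p$ let
\[\xi_i=\big(((I-vv^T)\be_i)_E,\,0\big),\qquad\zeta_j=\big(0,\,(I-\Pi)\be_j\big).\]
Then $\sum_i\xi_i\xi_i^T+\sum_j\zeta_j\zeta_j^T\preceq I$. Replacing $X$ by $X-\Delta(M)$ subtracts $\sum_eM_eA_e$ from $\bB$, where $A_e=\xi_i\zeta_j^T+\zeta_j\xi_i^T$.

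A derivative of $\log|\det|$ of order $r+r'$ is, up to sign, a bounded sum of traces of products of $r$ factors $\bB^{-1}A_e$ and $r'$ factors $\bB^{-1}A_{e'}$. Each trace expands into products of $r+r'$ numbers $z^T\bB^{-1}z'$, with $z,z'\in\{\xi_i,\zeta_j,\xi_{i'},\zeta_{j'}\}$. Lemma~\ref{lem:apriori}(a) gives the first bound in \eqref{eq:Lambda}.

If $r,r'\ge1$, the cyclic product switches between $e$ and $e'$ at least twice. By symmetry of $\bB$, at least two factors thus have $z\in\{\xi_i,\zeta_j\}$ and $z'\in\{\xi_{i'},\zeta_{j'}\}$. Each such factor satisfies
\[\sum_{e'}(z^T\bB^{-1}z')^2\le(n+p)\norm{\bB^{-1}}^2.\]
Cauchy--Schwarz gives the second bound in \eqref{eq:Lambda}.

\emph{From $\Lambda$ to $W$.} By Fa\`a di Bruno's formula, $\partial_e^r\partial_{e'}^{r'}W$ is a sum over partitions of the $r+r'$ labeled derivatives. Each block contributes the corresponding derivative of $\Lambda$. This proves the first claim. The partitions in which no block mixes the two groups sum to $\partial_e^rW\,\partial_{e'}^{r'}W$. In every other partition, apply the second bound of \eqref{eq:Lambda} to one mixed block, and the first bound, maximized over $e'$, to the remaining blocks.
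\end{proof}

For an integrable function $F$ of $X$, define a signed measure on outputs by
\[Q[F](\Psi)=\sum_y\int\one_\cG\,\Psi(S)\pi(S)F(X)\,dX,\qquad\norm{Q[F]}=\sup_{|\Psi|\le1}Q[F](\Psi).\]

\begin{lemma}\label{lem:ibp}
Let $\partial=\partial_e^r\partial_{e'}^{r'}$. For bounded measurable $\Psi$,
\[Q[\partial F_\bt](\Psi)=\E_\bt[\one_\cG\Psi(S)\,\partial W].\]
If $\psi$ is a smooth function of at most two entries, and it and its derivatives are bounded by fixed polynomials, then
\[\norm{Q[\partial(\psi F_\bt)]}=O(n^{-(r+r')/2+\varepsilon})\quad\text{for every }\varepsilon>0.\]
\end{lemma}

\begin{proof}
Translation by $\Delta(M)$ preserves $\cF_S$ and its volume. For each $S\in\cG$, therefore,
\[\int_{\cF_S}(\psi F_\bt)(X+M)\,D_S(X)\,dX=\int_{\cF_S}(\psi F_\bt)(X+R(M))\,D_S(X-\Delta(M))\,dX.\]
We may differentiate under both integrals, since $\psi F_\bt$ is a Schwartz function and $D_S$ is a polynomial. Integrating over $S$ as in \eqref{eq:dis} gives
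\[Q[\partial(\psi F_\bt)](\Psi)=\E_\bt\Big[\one_\cG\Psi(S)\,\partial\big\{\psi(X+R(M))W(M)\big\}\big|_{M=0}\Big].\]
By \eqref{eq:R}, each derivative falling on $\psi$ contributes a factor $\prec n^{-1}$. Lemma~\ref{lem:W} bounds the others. This proves the estimate and justifies the integration over $S$. Taking $\psi=1$ gives the identity.
\end{proof}

\subsection{Proof of Results~\ref{res:null} and~\ref{res:main}}
\paragraph{Step 1: expanding the density} Put
\[\kappa=\frac1{24}\Big(\int x^4f-3\Big),\qquad\kappa'=-\frac1{120}\int x^5f.\]
The function $f-\phi-\kappa f_t^{(4)}-\kappa'f_t^{(5)}$ has vanishing moments of orders $0,\dots,5$. This is where the zero third moment is used. The function and its derivatives are bounded by polynomials times $f+\phi$. For a function with integral zero, this property passes to the antiderivative $\int_{-\infty}^x=-\int_x^\infty$, by the tail condition. Integrating six times, we get
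\begin{equation}\label{eq:expand}
f-\phi=\kappa f_t^{(4)}+\kappa'f_t^{(5)}+(\psi_tf_{1/2})^{(6)},
\end{equation}
where $\psi_t$ and its derivatives are polynomially bounded, uniformly in $t$.

\paragraph{Step 2: two derivatives in $t$} Write $F_t$ and $\E_t$ when all $t_e$ equal $t$. Define
\[\cD_e=\kappa\partial_e^4+\kappa'\partial_e^5,\qquad\cD=\sum_e\cD_e,\qquad\eta_n=n^{-1+\varepsilon}.\]
The derivative $\partial_tF_t$ is a sum over $e$ of products in which factor $e$ is replaced by $f-\phi$. Substitute \eqref{eq:expand}. Apply Lemma~\ref{lem:ibp} to each remainder, with $t_e=1/2$ at the modified entry. There are $O(n^2)$ remainders, each carrying six derivatives, so
\begin{equation}\label{eq:first}
\norm{Q[\partial_tF_t]-Q[\cD F_t]}=O(\eta_n).
\end{equation}
In $\partial_t^2F_t$, two distinct factors are replaced. The terms without a remainder sum to $\cD^2F_t-\sum_e\cD_e^2F_t$. Each of the other $O(n^4)$ terms carries at least ten derivatives. Each of the $O(n^2)$ terms $\cD_e^2F_t$ carries at least eight. Lemma~\ref{lem:ibp} gives
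\begin{equation}\label{eq:second}
\norm{Q[\partial_t^2F_t]-Q[\cD^2F_t]}=O(\eta_n).
\end{equation}
Let $U=\cD W$ and $J(t)=\E_t[\one_\cG U^2]$. Summing Lemma~\ref{lem:W} over $e$, with $r,r'\in\{4,5\}$, gives
\begin{equation}\label{eq:U}
U\prec1,\qquad\cD^2W-U^2\prec n^2\cdot n^{1-4}=n^{-1}.
\end{equation}
Let $P(t)=\E_t\one_\cG=Q[F_t](1)$, which is a polynomial in $t$. Combining \eqref{eq:first}--\eqref{eq:U} with Lemma~\ref{lem:ibp}, uniformly in $t$,
\begin{equation}\label{eq:key}
\norm{Q[\partial_tF_t]}\le\sqrt{J(t)}+O(\eta_n),\qquad P''(t)=J(t)+O(\eta_n),\qquad J(t)=O(n\eta_n).
\end{equation}

\paragraph{Step 3: conservation of mass} Under Gaussian features, $\cD F_0/F_0$ is a sum of $np$ independent centered polynomials of the entries. Its mean is zero and its variance is $O(n^2)$. By Lemma~\ref{lem:good},
\[|Q[\cD F_0](1)|=\big|\E_0[(1-\one_\cG)\,\cD F_0/F_0]\big|\le Cn\cdot n^{-2}.\]
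Thus $P(0)=1-O(\eta_n)$ and, by \eqref{eq:first}, $P'(0)=O(\eta_n)$. Taylor's formula reads
\[1\ge P(1)=P(0)+P'(0)+\int_0^1(1-t)P''(t)\,dt.\]
With \eqref{eq:key} it gives $\int_0^1(1-t)J(t)\,dt=O(\eta_n)$. By Cauchy--Schwarz and the last bound in \eqref{eq:key},
\[\Big(\int_0^1\sqrt{J(t)}\,dt\Big)^2\le\int_0^1\Big(1-t+\frac1n\Big)J(t)\,dt\int_0^1\frac{dt}{1-t+1/n}=O(\eta_n\log n).\]
Hence $\norm{Q[F_1]-Q[F_0]}=O(\sqrt{\eta_n\log n})$ for $\varepsilon<1$. For every measurable set $A$ of outputs,
\[\Prob_\phi(S\in A)-\Prob_f(S\in A)\le n^{-4}+Q[F_0](\one_A)-Q[F_1](\one_A)=O\big(n^{-1/2+\varepsilon/2}\sqrt{\log n}\big).\]
Taking the supremum over $A$ proves Result~\ref{res:main}, of which Result~\ref{res:null} is a special case.\qed

\subsection{Proof of Results~\ref{res:nullclt} and~\ref{res:clt}}
All the statistics are functions of $S$, so by Result~\ref{res:main} we may assume $f=\phi$. The first two steps are a standard use of Gaussian comparison. We include them because we need the limit of $\norm u^2/n$.

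\paragraph{Step 1: a solution of the equations} Consider the functional
\[\E u-\frac{(\E Vu)^2+\big(\E Zu+\sqrt{\delta\E u^2}\big)_+^2}{4\lambda\delta}\]
on $[0,1]$-valued functions $u$ of the scalar pair $(V,Z)$. It is concave and continuous on a bounded closed convex subset of $L^2$, so it has a maximizer $u_*$. Small constants give a positive value, so $u_*\ne0$. Define
\begin{equation}\label{eq:pop}
\alpha_*=\frac{\E Vu_*}{2\lambda\delta},\qquad
\sigma_*=\frac{\big(\E Zu_*+\sqrt{\delta\E u_*^2}\big)_+}{2\lambda\delta},\qquad
\gamma_*=\sigma_*\sqrt{\frac{\delta}{\E u_*^2}}.
\end{equation}
The gradient at $u_*$ is $1-H-\gamma_*u_*$, where $H=\alpha_*V+\sigma_*Z$. If $\sigma_*=0$, optimality forces $u_*=\one_{\{\alpha_*V<1\}}$. Then $\E Zu_*=0$, and \eqref{eq:pop} gives $\sigma_*>0$, a contradiction. Hence $\sigma_*,\gamma_*>0$ and $u_*=u_{\gamma_*}(H)$.

Gaussian integration by parts gives
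\[\E Zu_\gamma(H)=-(\sigma/\gamma)\,\Prob(1-\gamma\le H\le1).\]
So for $u_*=u_{\gamma_*}(H)$, the equations \eqref{eq:pop} are equivalent to \eqref{eq:system}. The next step applies to any solution, and therefore also proves uniqueness.

\paragraph{Step 2: first-order limits} The convex Gaussian min-max theorem \citep[Theorem 3]{toh} states the following. Let $G,Z,g$ be an independent standard Gaussian matrix and two vectors. For compact sets $\mathcal U,\mathcal B$ and continuous $\psi$, put
\[\Phi_1=\max_{u\in\mathcal U}\min_{\beta\in\mathcal B}\{\psi(u,\beta)-u^TG\beta\},\qquad
\Phi_2=\max_{u\in\mathcal U}\min_{\beta\in\mathcal B}\{\psi(u,\beta)-\norm\beta Z^Tu-\norm ug^T\beta\}.\]
Then $\Prob(\Phi_1>z)\le2\Prob(\Phi_2\ge z)$. If the sets are convex and $\psi$ is concave-convex, then also $\Prob(\Phi_1<z)\le2\Prob(\Phi_2\le z)$.

Conditionally on $V$, take $\psi=\one^Tu-(V^Tu)^2/(2\mu)+\mu\norm\beta^2/2$ and $\mathcal U\subset[0,1]^n$. Let $\mathcal B$ be a ball of large constant radius. With probability tending to one, this ball contains all the unconstrained inner minimizers. The first inner minimum is then the dual objective of the SVM. Up to a uniform $o_P(n)$ error, the second is
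\[\cJ(u)=\one^Tu-\frac{(V^Tu)^2+(Z^Tu+\sqrt{\delta n}\,\norm u)_+^2}{4\lambda\delta n}.\]
Let $H_i=\alpha_*V_i+\sigma_*Z_i$ and $u_i^*=u_{\gamma_*}(H_i)$. By \eqref{eq:pop} and the law of large numbers,
\[\cJ(u^*)/n\to\E u_*-\lambda\delta(\alpha_*^2+\sigma_*^2).\]
Bound the functions $z^2$ and $z_+^2$ in $\cJ$ below by their tangents at the arguments given by $u^*$. Uniformly on $[0,1]^n$, this yields
\[\cJ(u^*)-\cJ(u)\ge\sum_i(u_i^*-u_i)(1-H_i-\gamma_*u_i^*)+\gamma_*\big(\norm u\norm{u^*}-u^Tu^*\big)-o_P(n).\]
Each summand is nonnegative, and so is the second term. If the second term is $o(n)$, then $u$ is within $o(\sqrt n)$ of a multiple of $u^*$. If the sum is also $o(n)$, the multiple tends to one. To see this, restrict the sum to the positive fraction of indices with $H_i<-\gamma_*$, where $u_i^*=1$ and the summand is at least $1-u_i$.

Thus $\max\cJ=\cJ(u^*)+o_P(n)$. Moreover, $\cJ$ is smaller by order $n$ on the set where $(\one^Tu,V^Tu,\norm u^2)/n$ is at least a fixed distance from $(\E u_*,\E Vu_*,\E u_*^2)$. Apply the comparison to this set and to the whole cube. It follows that these three statistics of the SVM dual vector converge to the stated limits, and that the optimal value divided by $n$ has the same limit as $\cJ(u^*)/n$. That value equals $\one^Tu-\mu(\hat\alpha^2+\hat\sigma^2)/2$, and $\hat\alpha=V^Tu/\mu$. Hence $(\hat\alpha,\hat\sigma,\hat\gamma)\to(\alpha_*,\sigma_*,\gamma_*)$.

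\paragraph{Step 3: varying the number of features} On $A=\{\hat\sigma>0,\ k\le(1-c_0/2)p\}$ define
\[\Theta=\sqrt p\,\log\frac{\mu\hat\gamma}{p-k},\qquad I=\frac p{p-k}-\frac12.\]
Note that $\mu\hat\gamma=\chi\sqrt p$, and that $I$ is bounded on $A$. For $d=p+O(\sqrt p)$, Lemma~\ref{lem:dim} shows that the densities $\varrho_d$ are positive on the same subset of $A$, where
\[\log\frac{\varrho_{d+1}}{\varrho_d}=\log\frac{\chi\sqrt d}{d-k}+O(1/n)=\frac\Theta{\sqrt p}-\frac{d-p}{p}\,I+O(1/n).\]
Fix $s\in\R$, and put $j=\lfloor s\sqrt p\rfloor$ and $s_n=j/\sqrt p$. Summing over $d$ gives, uniformly on that subset,
\[\log(\varrho_{p+j}/\varrho_p)=s_n\Theta-s_n^2I/2+O(n^{-1/2}).\]
By Lemma~\ref{lem:good}, the probability of $A$ in dimension $p+j$ tends to one. Therefore
\[\E\big[\one_Ae^{s_n\Theta-s_n^2I/2}\big]\to1\qquad\text{for every }s\in\R.\]
In particular, $\Theta\one_A$ has bounded exponential moments of every order. So $\Theta$ is tight, and
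\[1-k/p=2\lambda\hat\gamma\,e^{-\Theta/\sqrt p}\to2\lambda\gamma_*.\]
This is the claimed limit of $n_b/n$. It also shows that $I$ converges in probability to a constant $I_*\ge1/2$. By uniform integrability, $\E[\one_Ae^{s\Theta}]\to e^{s^2I_*/2}$ for every $s$. Hence $\Theta/\sqrt I$ converges in law to $N(0,1)$. Result~\ref{res:clt} now follows from
\[k-(1-2\lambda\hat\gamma)p=(p-k)\big(e^{\Theta/\sqrt p}-1\big),\qquad\frac{(p-k)^2I}{p}=\frac{p^2-k^2}{2p}.\]
Under the global null, rotation invariance gives $\hat\alpha=O_P(p^{-1/2})$. Then $\norm{\ha}/\norm u=\hat\gamma+O_P(1/p)$, which gives Result~\ref{res:nullclt}.\qed

\subsection{Proof of Results~\ref{res:lower} and~\ref{res:smooth}}
\begin{proof}[Proof of Result~\ref{res:lower}]
The output determines the i.i.d.\ scores $x_i^T\theta=y_iV_i$. For discrete features they take countably many values, so the distance is one. In general, if $\kappa_3$ and $\kappa_4$ are the third and fourth cumulants of a feature, then
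\[\E e^{\mathrm ix_1^T\theta}=\exp\Big(-\frac12-\frac{\mathrm i\kappa_3}{6\sqrt p}+\frac{\kappa_4}{24p}+O(p^{-3/2})\Big).\]
If $\kappa_3\ne0$, toss for each $i$ a coin with success probability $(1+\sin x_i^T\theta)/2$. If $\kappa_3=0\ne\kappa_4$, use the cosine. The number of successes is binomial. Its parameter differs from the Gaussian value, a constant in $(0,1)$, by an amount $\eta$ of exact order $p^{-1/2}$ or $p^{-1}$ respectively. Two such binomial laws are at distance at least $c\min(1,\eta\sqrt n)$. Randomization cannot increase total variation distance, so the bounds follow.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:smooth}]
Put $K=\operatorname{diag}(\rho''(m_i))$, which is a function of $S$. In Lemma~\ref{lem:fiber} use the coordinates $s=(V,w,m)$, so that $\dot u=-K\dot m$. The identities $B\dot s=L\dot X$ and $NB=d\mathcal C$ are unchanged. The disintegration therefore holds with
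\[D_S(X)=|\det B|=\det(\mu I+X^TKX).\]

Drop the condition on $k$ from $\cG$. In Lemma~\ref{lem:good}, we have $\norm w\le C$ and hence $\norm m\le C\sqrt n$. Half of the margins are thus at most a constant, and $\rho'<0$ gives $\norm u^2\ge cn$. For the noise level, take $u^\alpha=(-\rho'(\alpha V_i))_i$ with $\alpha$ in a grid of spacing $\eta$ in $[-C,C]$. If $\hat\sigma\le\eta^2$, then $\norm{u-u^\alpha}\le C\eta\sqrt n$ at the grid point nearest to $\hat\alpha$, and the same contradiction follows.

In Lemmas~\ref{lem:apriori} and~\ref{lem:W} use
\[\bB=\begin{pmatrix}-\sqrt\mu\,I_n&K^{1/2}X\\X^TK^{1/2}&\sqrt\mu\,I_p\end{pmatrix},\qquad\xi_i=\big(K^{1/2}(I-vv^T)\be_i,\,0\big).\]
Then $|\det\bB|$ is a constant multiple of $D_S$, and $\bB^2\succeq\mu I$ gives Lemma~\ref{lem:apriori}(a). Since $\sum_i\xi_i\xi_i^T\preceq CI$ and $|\rho'|\le1$, the remaining estimates change only by constants. The proof of Result~\ref{res:main} then applies as written.
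\end{proof}

\end{document}
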